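# WHEN IS THE KERNEL APPROXIMATION TO THE KRIGING PREDICTOR ASYMPTOTICALLY OPTIMAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary process on $\mathbb R^d$ whose spectral measure behaves on average like $|\omega|^{-2\nu-d}$ at high frequencies, observed with error at increasingly dense sites in a bounded region. For $d=2$ and $\nu=1$, Stein (1991) showed that a Kelvin function predictor is asymptotically best within a class of kernel predictors, and asked when it is best among all linear predictors. We answer this question for all $d$ and $\nu$ by a local Fourier condition on $r$, the covariance function minus its principal irregular term. The condition is sufficient for designs that are asymptotically uniform near the prediction point, have bounded density and stay in a compact subset of the region. It is necessary for grids and for random samples with a bounded, continuous, positive density. It holds if $r$ has $2\nu+d/2$ locally square integrable derivatives, and this order is sharp. If $r$ is only Hölder of order $s\in(2\nu,2\nu+d/2)$, the kriging variance for such designs can be as small as $n^{-\nu/(s-\nu)}$, up to a logarithmic factor, but no smaller. Under Stein's original assumptions, with sites in a bounded region, three continuous derivatives of $r$ suffice.

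*Key words and phrases:* Equivalent kernel, prediction of random fields, Kelvin function, thin plate spline, screening effect.

## 1. Introduction

A kernel predictor uses weights that can be written down in advance, whereas kriging requires the solution of a large linear system. Stein (1991) compared the two for a planar process with covariance function

$$K(x)=\theta_1|x|^2\log|x|+k_0+k_1|x|^2+O(|x|^{2+\epsilon}),\qquad x\to0,\tag{1.1}$$

observed with errors of variance $\theta_0$ at $n$ sites having density $p_0$ near the origin. His Proposition 4.1 gives the asymptotic mean square error of kernel predictors of the value at the origin. The smallest value, $\{\pi\theta_0\theta_1/(8np_0)\}^{1/2}$, is attained by a Kelvin function kernel. He left open the conditions under which no linear predictor does better, and expected them to involve the smoothness of $K$ away from the origin. This paper gives a necessary and sufficient condition, for every dimension and every smoothness index, for prediction at an interior point.

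Kernel approximations to splines were developed by Silverman (1984) and Nychka (1995), and were carried over to kriging by Furrer and Nychka (2007) and Kleiber and Nychka (2015). Pointwise results for Sobolev-type kernels are given by Yang *et al.* (2017) and Tuo and Zou (2024). Stein (1999, Chapter 3, Theorem 8) found the asymptotic kriging variance for noisy observations on an infinite one-dimensional lattice.

The question is also related to the screening effect, which Stein (2002) proved on lattices for regularly varying spectral densities. Stein and Handcock (1989) and Stein (2011) showed by examples that irregularities of $K$ away from the origin can destroy screening. Kirchner and Bolin (2022) characterize a different property, the uniform asymptotic optimality of kriging under a misspecified model.

In view of this literature, optimality for models like the Matérn is to be expected. The contribution here is the exact dividing line. It requires no spectral density, depends only on $K$ within the observed region, and leads to sharp smoothness thresholds.

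Section 2 describes the model and the predictor. Section 3 finds the mean square error of the predictor by comparison with a continuous problem. Section 4 proves the characterization and applies it to Stein's original setting. Section 5 treats some standard models, shows that smoothness away from the origin is not enough, and determines how far the kernel predictor can fall behind kriging.

## 2. The model and the kernel predictor

Fix $d\ge1$ and $\nu>0$, and put $\alpha=2\nu+d$ and $m=\lfloor\nu\rfloor$. Write $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$ and $g_b(x)=b^{-d}g(x/b)$. Let $z$ be a real, mean zero, weakly stationary process with continuous covariance function

$$K(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}F(d\omega),$$

and spectral representation $z(x)=\int e^{i\omega\cdot x}Z(d\omega)$. The data are $y_j=z(x_j)+e_j$. The errors have mean zero and variance $\theta_0>0$, and are uncorrelated with each other and with $z$. The finite set of sites depends on the nominal sample size $n$. The smallest mean square error of a linear predictor of $z(0)$ is denoted by $\sigma_n^2$. A predictor is *asymptotically optimal* if its mean square error is asymptotic to $\sigma_n^2$.

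Let $G$ be the multiple of $|x|^{2\nu}$, or of $|x|^{2\nu}\log|x|$ when $\nu$ is an integer, whose Fourier transform is $|\omega|^{-\alpha}$ away from the origin. For a constant $\theta>0$, put

$$r=K-\theta G,\qquad F_0(d\omega)=\theta|\omega|^{-\alpha}d\omega .$$

We assume throughout that, as $b\to0$,

$$b^{-2\nu}\int g(b\omega)F(d\omega)\to\int g\,dF_0\quad\text{for all } g\in C_c(\mathbb R^d\setminus\{0\}).\tag{2.1}$$

Summing over dyadic shells then gives

$$F(|\omega|\ge R)\le CR^{-2\nu},\qquad R>0.\tag{2.2}$$

Let $\Psi$ be the class of functions $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. They decrease rapidly, all their moments vanish, and $r*\psi_b$ has Fourier transform $\hat\psi(b\omega)(F-F_0)$. If $r$ is a polynomial plus $o(|x|^{2\nu})$ at the origin, dominated convergence gives $r*\psi_b(0)=o(b^{2\nu})$. This is (2.1) for smooth $g$, and hence for all $g$ because $F$ is positive. In particular, (1.1) implies (2.1) with $d=2$, $\nu=1$ and $\theta=8\pi\theta_1$.

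For $p_0>0$, define

$$b=b_n=\Big(\frac{\theta_0}{\theta np_0}\Big)^{1/\alpha},\qquad N=np_0b^d=\frac{\theta_0}{\theta b^{2\nu}},\qquad \mu_n=N^{-1}\sum_j\delta_{x_j/b}.$$

A design is *admissible* if

$$\mu_n\to\text{Lebesgue measure vaguely},\qquad \limsup_n\,\sup_u\mu_n(u+[0,1]^d)<\infty .\tag{2.3}$$

No rate of convergence is required. Two designs on a bounded open set $U\ni0$ will be singled out. The *grid design* is $U\cap(np_0)^{-1/d}\mathbb Z^d$, which is admissible. A *random design* is a sample of size $n$, independent of $z$ and the errors, from a density $p$ on $U$ that is bounded, continuous and positive, with $p_0=p(0)$. It is almost surely admissible by Bernstein's inequality, since $N$ grows like a power of $n$. For random designs, mean square errors are conditional on the sites.

We use two consequences of (2.3). The first is that

$$\int g\,d\mu_n-\int g(u)du\to0,\tag{2.4}$$

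uniformly over any equicontinuous family of functions bounded by $C(1+|u|)^{-d-\epsilon}$. The second follows from Sobolev's inequality on cubes of side $b$. If $g$ is smooth and $\Omega'$ is the $\sqrt d\,b$-neighborhood of the set of sites, then

$$\sum_j|g(x_j)|^2\le Cn\sum_{|\beta|\le d}\int_{\Omega'}|b^{|\beta|}\partial^\beta g|^2 .\tag{2.5}$$

The kernel $H$ is defined by $\hat H(\omega)=(1+|\omega|^\alpha)^{-1}$. It is continuous and satisfies $|H(u)|\le C(1+|u|)^{-d-\alpha}$ (see the appendix). Since $\hat H=1+O(|\omega|^\alpha)$, it has integral one and vanishing moments of orders $1,\dots,m$. The kernel predictor is

$$\hat z_n=N^{-1}\sum_jH_n(x_j/b)y_j,\qquad H_n(u)=H(u)+q_n(u)e^{-|u|^2}.\tag{2.6}$$

Here $q_n$ is the polynomial of degree at most $m$ for which $\int PH_n\,d\mu_n=P(0)$ for all polynomials $P$ of degree at most $m$. By (2.4), the matrix of this linear system has a positive definite limit and its right-hand side tends to zero. Thus $q_n$ exists for large $n$ and its coefficients tend to zero. Finally, put

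$$V_n=\theta b^{2\nu}H(0).$$

When $d=2$ and $\nu=1$, we have $H(u)=-\operatorname{kei}(|u|)/(2\pi)$ and $V_n=\{\pi\theta_0\theta_1/(8np_0)\}^{1/2}$.

## 3. Comparison with the continuous problem

Let $\kappa=1-\hat H$, and define the continuous and discrete smoothing errors

$$\zeta_b=z(0)-\int H_b(x)z(x)dx,\qquad \tilde\zeta_n=z(0)-N^{-1}\sum_jH_n(x_j/b)z(x_j).$$

The first result extends Stein's formula for the error of the Kelvin function predictor.

**PROPOSITION 3.1.** *Under (2.1), for any admissible design, $E(\tilde\zeta_n-\zeta_b)^2=o(b^{2\nu})$ and $E\{\hat z_n-z(0)\}^2\sim V_n$.*

PROOF. The two smoothing errors have spectral functions $\kappa(b\omega)$ and $\kappa_n(b\omega)$, where $\kappa_n(\omega)=1-\int e^{i\omega\cdot u}H_n(u)\mu_n(du)$. By (2.4), $\kappa_n\to\kappa$ uniformly on compact sets. Since $m+1<\alpha$, the integrals $\int(1+|u|)^{m+1}|H_n|d\mu_n$ are bounded. Taylor's formula and the choice of $q_n$ therefore give $|\kappa_n|+|\kappa|\le C\min(1,|\omega|^{m+1})$.

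Let $F^b=b^{-2\nu}F(\cdot/b)$. By (2.2), the integral of $\min(1,|\omega|^{2m+2})$ with respect to $F^b$ outside $\{\epsilon\le|\omega|\le1/\epsilon\}$ is at most $C(\epsilon^{2m+2-2\nu}+\epsilon^{2\nu})$. Together with (2.1), this yields

$$\int|\kappa_n-\kappa|^2dF^b\to0,\qquad\int\kappa^2dF^b\to\int\kappa^2dF_0 .$$

The first limit proves the first assertion. The measurement errors contribute $\theta_0N^{-1}\int H_n^2d\mu_n\sim\theta b^{2\nu}\int H^2$ to the mean square error. The second assertion now follows from $\kappa^2|\omega|^{-\alpha}+\hat H^2=\hat H$. □

Hence $\hat z_n$ is asymptotically optimal exactly when $\sigma_n^2\sim V_n$. The same is true of any other predictor whose mean square error is asymptotic to $V_n$.

For lower bounds we use one half of the familiar variational description of the kriging variance (see Kanagawa *et al.* (2018)). Let $\xi$ be in the closed complex linear span of $z$, and put $u(x)=E\{z(x)\bar\xi\}$. For any weights $w_j$,

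$$u(0)=E\Big[\Big\{z(0)-\sum w_jz(x_j)\Big\}\bar\xi\Big]+\sum w_ju(x_j).$$

The Cauchy–Schwarz inequality therefore gives

$$\sigma_n^2\ge\frac{|u(0)|^2}{E|\xi|^2+\theta_0^{-1}\sum_j|u(x_j)|^2}.\tag{3.1}$$

## 4. A necessary and sufficient condition for asymptotic optimality

Let $U$ be an open set containing the origin. The condition is

$$\lim_{R\to\infty}R^{2\nu}\int_{R\le|\omega|\le2R}\big|\widehat{\phi r}(\omega)\big|\,d\omega=0\quad\text{for all }\phi\in C_c^\infty(U).\tag{4.1}$$

It is unaffected by adding a smooth function to $r$.

**PROPOSITION 4.1.** *Assume (2.1).*

*(a) If (4.1) holds, then $\sigma_n^2\sim V_n$ for every admissible design whose sites lie in a fixed compact subset of $U$.*

*(b) Suppose $U$ is bounded and $\sigma_n^2/V_n\to1$, either for the grid design on $U$ or in probability for one random design on $U$. Then (4.1) holds.*

*Consequently, $\hat z_n$ is asymptotically optimal for all admissible designs confined to compact subsets of $U$ if and only if (4.1) holds.*

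PROOF. Let $\|g\|_A$ be the total variation of $\hat g$. Then $\sup|g|\le\|g\|_A$, and $\|\phi g\|_A\le C_\phi\|g\|_A$ for $\phi\in C_c^\infty$. For $\phi\in C_c^\infty$ and $\psi\in\Psi$, the appendix shows that

$$\|\phi(g*\psi_b)-(\phi g)*\psi_b\|_A\le Cb\|g\|_A,\tag{4.2}$$

and that the left-hand side is $O(b^{2\nu+1})$ when $g=r$. Hence (4.1) is equivalent to

$$\|\phi(r*\psi_b)\|_A=o(b^{2\nu})\quad\text{for all }\phi\in C_c^\infty(U),\ \psi\in\Psi.\tag{4.3}$$

It is enough to have (4.3) along $b=b_n$. Indeed, $b_{n+1}/b_n\to1$, and we may take $\hat\psi=1$ on $\{1/2\le|\omega|\le4\}$.

*Sufficiency.* Let $\Omega\subset U$ be a compact set containing the origin and the sites. Fix a nonzero $v\in\Psi$ with $\hat v\ge0$, and let $\hat\psi=|\omega|^\alpha\hat v$. We will apply (3.1) to $z$ filtered by $\hat\psi(b\omega)$, after discarding the frequencies where $F$ is concentrated.

Choose $\tau\in\Psi$ with $\hat\tau\ge0$ and $\hat\tau=1$ on the support of $\hat\psi$, and put $\Phi_b=\hat\tau(b\omega)F$. Choose $\phi_0\in C_c^\infty(U)$ with $\hat\phi_0\ge0$ everywhere and $\hat\phi_0\ge c_0>0$ for $|\omega|\le\sqrt d$. The convolution square of an even nonnegative function with small support will do. The measure $\hat\tau(b\omega)F_0$ has density $O(b^\alpha)$. So by (4.3), $\hat\phi_0*\Phi_b$ is within $o(b^{2\nu})$ in $L^1$ of a function bounded by $C_0b^\alpha$.

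Partition frequency space into unit cubes $Q$, and call $Q$ heavy if $c_0\Phi_b(Q)>2C_0b^\alpha$. On $Q$ we have $\hat\phi_0*\Phi_b\ge c_0\Phi_b(Q)$. A heavy cube thus contributes at least $c_0\Phi_b(Q)/2$ to the $L^1$ distance. If $\Gamma$ is the union of the cubes that are not heavy, it follows that

$$\Phi_b(\Gamma^c)=o(b^{2\nu}),\qquad\Phi_b(Q)\le Cb^\alpha\quad\text{for }Q\subset\Gamma.\tag{4.4}$$

Take $\xi=\int_\Gamma\hat\psi(b\omega)Z(d\omega)$. Then

$$u(x)=\theta b^{2\nu}v(x/b)+g(x),\qquad\hat g=\hat\psi(b\omega)(1_\Gamma F-F_0).\tag{4.5}$$

Let $\phi\in C_c^\infty(U)$ equal one near $\Omega$, and fix a multi-index $\beta$. By (4.4), the function $b^{|\beta|}\partial^\beta g$ differs from $r*(\partial^\beta\psi)_b$ by $o(b^{2\nu})$ in $\|\cdot\|_A$. So (4.3) gives

$$\|\phi\,b^{|\beta|}\partial^\beta g\|_A=o(b^{2\nu}).$$

Also by (4.4), the transform of $b^{|\beta|}\partial^\beta g$ has total variation $O(b^\alpha)$ on every unit cube. Since $\hat\phi$ decreases rapidly, the transform of $\phi\,b^{|\beta|}\partial^\beta g$ is uniformly $O(b^\alpha)$. These $L^1$ and $L^\infty$ bounds and Plancherel's theorem give

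$$\int|\phi\,b^{|\beta|}\partial^\beta g|^2=o(b^{\alpha+2\nu}).$$

Since $nb^\alpha$ is constant, (2.5) shows that

$$\sum_j|g(x_j)|^2=o(b^{2\nu}).\tag{4.6}$$

The bound in $\|\cdot\|_A$ also gives $g(0)=o(b^{2\nu})$.

By (2.1) and (2.4),

$$E|\xi|^2\le\theta b^{2\nu}\Big\{(2\pi)^{-d}\int|\omega|^\alpha\hat v^2+o(1)\Big\},$$

$$\theta_0^{-1}\sum_j|\theta b^{2\nu}v(x_j/b)|^2=\theta b^{2\nu}\int|v|^2d\mu_n\sim\theta b^{2\nu}\int|v|^2 .$$

Substitution in (3.1) yields

$$\liminf\frac{\sigma_n^2}{\theta b^{2\nu}}\ge\frac{v(0)^2}{(2\pi)^{-d}\int(1+|\omega|^\alpha)\hat v^2}.$$

Take $\hat v=\chi\hat H$, with $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ nonnegative and increasing to one. The right-hand side tends to $H(0)$. With Proposition 3.1, this proves (a).

*Necessity.* For the grid design put $p\equiv p_0$. For a random design, orders of magnitude of quantities that depend on the sites are in probability. Fix $\phi\in C_c^\infty(U)$ and $\psi\in\Psi$. Let $\lambda$ be a measurable function with $|\lambda|\le1$, depending on $n$ but not on the sites. Define $a=\phi T$, where $\hat T(\omega)=\lambda(-\omega)\hat\psi(-b\omega)$. Uniformly in $\lambda$,

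$$|\partial^\beta a|\le C_\beta b^{-d-|\beta|},\qquad\int|\partial^\beta a|^2\le C_\beta b^{-d-2|\beta|},\qquad|\hat a|\le C.\tag{4.7}$$

Moreover, since $\hat\phi$ decreases rapidly, there are constants $0<c_1<c_2$ such that, for every $J$,

$$|\hat a(\omega)|\le C_J(b^{-1}+|\omega|)^{-J}\quad\text{when }b|\omega|\notin[c_1,c_2].\tag{4.8}$$

Put $a_j=a(x_j)/\{np(x_j)\}$ and

$$L=\sum a_jy_j,\qquad L_z=\sum a_jz(x_j),\qquad I=\int a(x)z(x)dx .$$

By (2.2), (4.7) and (4.8), $E|I|^2=O(b^{2\nu})$. By (2.5) and (4.7), $\sum|a_j|^2=O(n^{-1}b^{-d})=O(b^{2\nu})$. Let $\rho(x)=E\{\zeta_bz(x)\}$. Its transform is $\kappa(b\omega)F$, so $\|\rho\|_A=O(b^{2\nu})$ by (2.2). We claim that

$$E|L_z-I|^2=O(b^{2\nu}),\qquad E\{\zeta_b(L_z-I)\}=o(b^{2\nu}).\tag{4.9}$$

For the grid, let $\Delta$ be the spacing, so that $\Delta/b\to0$. By Poisson summation, $L_z-I$ has spectral function $\sum_{k\ne0}\hat a(2\pi k/\Delta-\omega)$. By (4.7) and (4.8), this function is uniformly bounded, and for $|\omega|\le\pi/\Delta$ it is $O(b^J)$ for every $J$. Then (2.2) gives $E|L_z-I|^2=o(b^{2\nu})$, which implies both parts of (4.9).

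For a random design, $L_z-I$ is an average of $n$ centered terms that are independent as functions of the sites. Averaged over the sites, $E|L_z-I|^2$ is therefore at most $n^{-1}K(0)\int|a|^2/p=O(b^{2\nu})$. In the same way, $E\{\zeta_b(L_z-I)\}$ has mean square at most $n^{-1}\sup|\rho|^2\int|a|^2/p=O(b^{6\nu})$. This proves (4.9), and it follows that $E|L|^2=O(b^{2\nu})$.

Let $z_n^*$ be the kriging predictor. By the hypothesis, Proposition 3.1 and Pythagoras' theorem, $E(\hat z_n-z_n^*)^2=o(b^{2\nu})$. The kriging error is uncorrelated with $L$, so

$$o(b^{2\nu})=E[\{z(0)-\hat z_n\}L]=E(\tilde\zeta_nL_z)-\theta_0N^{-1}\sum_jH_n(x_j/b)a_j.\tag{4.10}$$

By Proposition 3.1 and (4.9), the first term on the right is $\int a\rho+o(b^{2\nu})$. The term subtracted from it equals

$$\theta b^{2\nu}\int H_n(u)\,b^da(bu)\frac{p_0}{p(bu)}\,\mu_n(du)=\theta b^{2\nu}\int H(x/b)a(x)dx+o(b^{2\nu}).$$

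Here we used (2.4): the functions $b^da(bu)$ are uniformly bounded and Lipschitz by (4.7), while $p_0/p(bu)$ is bounded on their supports and tends to one locally uniformly.

Thus $\int ag=o(b^{2\nu})$, where now $g(x)=\rho(x)-\theta b^{2\nu}H(x/b)$. This integral does not depend on the sites, so the estimate holds deterministically. Since $\theta b^\alpha\hat H(b\omega)=\kappa(b\omega)\theta|\omega|^{-\alpha}$, we have

$$\hat g=\kappa(b\omega)(F-F_0),\qquad\|g\|_A=O(b^{2\nu}).$$

By Parseval's formula,

$$\int ag=(2\pi)^{-d}\int\lambda(\omega)\hat\psi(b\omega)\widehat{\phi g}(\omega)d\omega .$$

Choose $\lambda$ of modulus one so that the integrand is nonnegative. We obtain $\|(\phi g)*\psi_b\|_A=o(b^{2\nu})$, and then $\|\phi(g*\psi_b)\|_A=o(b^{2\nu})$ by (4.2). But $g*\psi_b=r*\psi'_b$, where $\hat\psi'=\kappa\hat\psi$. As $\kappa$ is smooth and positive away from the origin, $\psi'$ ranges over all of $\Psi$. This proves (4.3), and hence (b).

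The final assertion follows from (a), and from (b) applied to grids on bounded open sets that contain the origin and have closure in $U$. □

Under the hypotheses of (a), the weights are approximated as well. If $w_j$ and $w_j^*$ are the kernel and kriging weights, then $\theta_0\sum(w_j-w_j^*)^2\le E(\hat z_n-z_n^*)^2=o(b^{2\nu})$. Therefore $\sum(w_j-w_j^*)^2/\sum w_j^2\to0$. Part (a) also extends to universal kriging with an unknown polynomial mean of degree at most $m$. In that case $\hat z_n$ is unbiased, and the universal kriging variance is at least $\sigma_n^2$.

Condition (4.1) can usually be checked by inspection. Put

$$s_*=2\nu+d/2 .$$

**COROLLARY 4.2.** *Assume (2.1). Condition (4.1) holds if $r$ is in the Sobolev space $W^{s_*,2}_{\rm loc}(U)$, or if $F$ has a density $f$ with $|\omega|^\alpha f(\omega)\to\theta$ as $|\omega|\to\infty$. In the other direction, if $F$ has a density bounded by $C|\omega|^{-\alpha}$, then (4.1) implies*

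$$\int|\phi(r*\psi_b)|^2=o(b^{2s_*})\quad\text{for all }\phi\in C_c^\infty(U),\ \psi\in\Psi.\tag{4.11}$$

PROOF. In the first case, the Cauchy–Schwarz inequality bounds the integral in (4.1) by $o(R^{d/2-s_*})=o(R^{-2\nu})$. In the second, $\|r*\psi_b\|_A=o(b^{2\nu})$, which gives (4.3). For the last assertion, the transform of $\phi(r*\psi_b)$ is uniformly $O(b^\alpha)$ and has $L^1$ norm $o(b^{2\nu})$, and $\alpha+2\nu=2s_*$. □

The intrinsic model with generalized covariance $\theta G$ and drift of degree $m$ (Matheron (1973)), which includes the thin plate spline, is also covered. The variances of contrasts are computed with $F=F_0$, and the proof of Proposition 3.1 applies unchanged. Replacing $F_0$ by its restriction to $|\omega|\ge1$ can only decrease these variances, and the resulting stationary model satisfies (4.1). So the universal kriging variance is asymptotic to $V_n$ for admissible designs in a bounded set.

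We now return to the setting of Stein (1991), which does not bound the density of the sites away from the origin. There $d=2$, $\nu=1$, and there are $n$ sites. With $c_n=(np_0)^{1/4}$, his conditions (4.4) and (4.5) are as follows.

(S) There are $M_n$ with $\liminf\log M_n/\log n>0$ such that $(c_n^2/n)\sum\delta_{c_nx_j}$ assigns to the rectangles $[-M_n,t_1]\times[-M_n,t_2]\subset[-M_n,M_n]^2$ a mass equal to $p_0$ times their area plus $o((\log n)^{-3/2})$, uniformly.

He proved that, under (1.1) and (S), the Kelvin function predictor

$$\sum_j\operatorname{kei}(|x_j|/b)\,y_j\Big/\sum_j\operatorname{kei}(|x_j|/b)\tag{4.12}$$

has mean square error asymptotic to $V_n$.

Write $C^s(U)$ for the functions with $\lfloor s\rfloor$ continuous derivatives, locally Hölder of order $s-\lfloor s\rfloor$ when $s$ is not an integer. The function $r$ has polynomial growth, and every $\psi\in\Psi$ decreases rapidly and has vanishing moments. So Taylor's formula shows that if $r\in C^s(U)$, then

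$$r*\psi_b=O(b^s)\quad\text{uniformly on compact subsets of }U,\tag{4.13}$$

with $o(b^s)$ in place of $O(b^s)$ when $s$ is an integer.

**PROPOSITION 4.3.** *Suppose (1.1) and (S) hold, $r\in C^3(U)$, and the sites lie in a fixed compact subset of $U$. Then (4.12) is asymptotically optimal among all linear predictors.*

PROOF. Repeat the proof of Proposition 4.1(a) with $\Gamma=\mathbb R^2$, so that $g=r*\psi_b$ in (4.5). By (4.13), $g(0)=o(b^3)$ and $\sum|g(x_j)|^2=o(nb^6)=o(b^2)$, which is (4.6).

The only other use of the design was the limit $\int|v|^2d\mu_n\to\int|v|^2$. By (S), the restriction of $\mu_n$ to the sites with $c_nx_j\in[-M_n,M_n]^2$ satisfies (2.3). The remaining sites contribute $O(nM_n^{-J})$ to the integral for every $J$, which is negligible. Hence $\liminf\sigma_n^2/V_n\ge1$, and the result follows from Stein's formula for the error of (4.12). □

## 5. Examples and sharpness

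By Corollary 4.2, Matérn models satisfy (4.1) on all of $\mathbb R^d$. For the spherical model

$$K(x)=\tfrac12(2+|x|)(1-|x|)_+^2,\qquad d\le3,$$

the answer depends on the dimension. Here $\nu=1/2$ and $r=K+\frac32|x|$. Since $r$ has locally bounded second derivatives and $s_*=1+d/2$, condition (4.1) holds on every $U$ when $d\le2$.

When $d=3$, we have $s_*=5/2$. The condition holds if $U$ does not meet the unit sphere, because $r$ is then $C^2$ with locally bounded third derivatives. Suppose $U$ meets the sphere. As $K$ is a multiple of the convolution square of the indicator of a ball, its spectral density is $O(|\omega|^{-4})$. For a nonzero radial $\psi\in\Psi$,

$$b^{-2}(r*\psi_b)\big((1+bt)x\big)\to\tfrac32\int(u_1-t)_+^2\psi(u)du,$$

uniformly for $|x|=1$ and bounded $t$. The third derivative of the limit is a nonzero multiple of the one-dimensional marginal of $\psi$, so the limit is not identically zero. If $\phi$ is nonzero somewhere on the sphere, then $\int|\phi(r*\psi_b)|^2\ge cb^5$, and (4.11) fails. Thus, for bounded $U$, the kernel predictor is not asymptotically optimal for the grid or any random design on $U$. The same argument applies to the triangular model $(1-|x|)_+$ on the line when $U$ contains $1$ or $-1$. There the integral is at least $cb^3$, and $2s_*=3$. These are counterparts, with measurement error, of the examples of Stein and Handcock (1989).

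We next show that (1.1) together with infinite differentiability away from the origin does not imply optimality. Let $d=2$, and let $K_1$ be the Matérn covariance with spectral density $\theta(1+|\omega|^2)^{-2}$, which satisfies (1.1). Take a nonzero radial $\chi\in\Psi$ with $0\le\hat\chi\le1$ and $\hat\chi$ supported in $1<|\omega|<2$. Add to the spectral density the function

$$\frac{\theta}{50}\sum_{l\ge1}2^{-4l}\hat\chi(2^{-l}\omega)\{\cos(\omega_1/l)+\cos(\omega_2/l)\}.$$

The sum is still a nonnegative density. Its covariance function is $K=K_1+D$, where

$$D(x)=\frac{\theta}{100}\sum_{l\ge1}4^{-l}\sum_t\chi\big(2^l(x-t)\big),$$

and $t$ runs over $(\pm1/l,0)$ and $(0,\pm1/l)$. Since $\chi$ decreases rapidly, $D$ is infinitely differentiable away from the origin.

To check (1.1), subtract from each term its quadratic Taylor polynomial at the origin. The coefficients of these polynomials are $O((2^l/l)^{-J})$ for every $J$. The terms with $1/l\le2|x|$ then sum to $O(|x|^3)$, because they decrease geometrically in $l$. Each remaining term is at most $C_J|x|^32^l(2^l/l)^{-J}$, so these also sum to $O(|x|^3)$. By symmetry, the total polynomial subtracted has the form $c+c'|x|^2$. Thus $K$ satisfies (1.1).

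On the other hand, for $b=2^{-l}$,

$$D*\chi_b\big((1/l,0)\big)\sim\frac{\theta b^2}{100}\int\chi^2 .$$

Since $K_1$ satisfies (4.3), $K$ violates (4.3) on every neighborhood of the origin.

The last result shows that the order $s_*$ in Corollary 4.2, and the order $3$ in Proposition 4.3, cannot be lowered. Below $s_*$, even the rate $V_n\asymp n^{-2\nu/\alpha}$ can be improved.

**PROPOSITION 5.1.** *Let $2\nu<s<s_*$ and $\gamma=\nu/(s-\nu)$, so that $\gamma>2\nu/\alpha$.*

*(a) If (2.1) holds and $r\in C^s(U)$, then $\liminf n^\gamma\sigma_n^2>0$ for every admissible design confined to a compact subset of $U$.*

*(b) There is a covariance function satisfying (2.1), with $r\in C^s((-2\pi,2\pi)^d)$, such that for $n$ independent uniform sites on $(-\pi,\pi)^d$,*

$$E\sigma_n^2=O\big((n^{-1}\log^4n)^\gamma\big).$$

*When $d=2$ and $\nu=1$, it has the form (1.1).*

PROOF. (a) Put $h=n^{-1/(2s-2\nu)}$, so that $h\le b$ for large $n$. Use (4.5) with $h$ in place of $b$ and $\Gamma=\mathbb R^d$. By (2.1), $u(0)\ge ch^{2\nu}$ and $E|\xi|^2=O(h^{2\nu})$. By (2.3) there are $O(n)$ sites, so (4.13) gives

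$$\sum|r*\psi_h(x_j)|^2=O(nh^{2s})=O(h^{2\nu}).$$

Since $|v(x/h)|\le C(1+|x|/b)^{-d-1}$, (2.3) also gives

$$h^{4\nu}\sum|v(x_j/h)|^2=O(h^{4\nu}N)=O(h^{2\nu}).$$

Thus $\sigma_n^2\ge ch^{2\nu}=cn^{-\gamma}$ by (3.1).

(b) We thin a periodic spectrum at random. Put $d_0=2s-4\nu\in(0,d)$. For $k\in\mathbb Z^d\setminus\{0\}$, let $\eta_k$ be a Bernoulli variable with mean

$$\pi_k=\min\{1,|k|^{d_0-d}\log^4(2+|k|)\}.$$

Take $\eta_k$ constant on each orbit of the group of sign changes and permutations of the coordinates, and independent between orbits. Let $\Lambda=\{k:\eta_k=1\}$ and

$$F=\theta\sum_{k\in\Lambda}|k|^{-\alpha}\pi_k^{-1}\delta_k,$$

which is almost surely a finite measure. Then $K=K_0+\theta(2\pi)^{-d}\sum_{l\ge0}S_l$, where

$$K_0(x)=\theta(2\pi)^{-d}\sum_{k\ne0}|k|^{-\alpha}e^{ik\cdot x},\qquad S_l(x)=\sum_{2^l\le|k|<2^{l+1}}|k|^{-\alpha}\Big(\frac{\eta_k}{\pi_k}-1\Big)\cos(k\cdot x).$$

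Let $G_1$ have transform $|\omega|^{-\alpha}$ times a smooth cutoff that vanishes near zero and equals one for $|\omega|\ge1$. Then $G-G_1$ is smooth. Away from the origin, $G_1$ is smooth and decreases rapidly with all its derivatives. By Poisson summation, $K_0$ is the $2\pi$-periodization of $\theta G_1$. Hence $K_0-\theta G$ is smooth on $(-2\pi,2\pi)^d$.

We bound $S_l$ by the method of Salem and Zygmund (1954). For fixed $x$, $S_l(x)$ is a sum of independent centered terms, one for each orbit. They are bounded by $C2^{-l(s+d_0/2)}l^{-4}$ and have total variance at most $C2^{-2ls}l^{-4}$. For $A\ge1$, Bernstein's inequality gives

$$P\big(|S_l(x)|>A2^{-ls}l^{-3/2}\big)\le2e^{-cAl}.$$

The supremum of a trigonometric polynomial of degree at most $2^{l+1}$ is at most twice its maximum over a grid of $C2^{ld}$ points. Taking $A$ large, the Borel–Cantelli lemma shows that almost surely $\sup|S_l|=O(2^{-ls}l^{-3/2})$. Similarly, $\Lambda_R=\{k\in\Lambda:|k|\le R\}$ almost surely has $O(R^{d_0}\log^4R)$ elements. Fix a realization with both properties.

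The derivatives of $S_l$ of order $j$ are $O(2^{l(j-s)}l^{-3/2})$, so $\sum S_l\in C^s$. Hence $r\in C^s((-2\pi,2\pi)^d)$, and $r$ is a polynomial plus $O(|x|^s)$ at the origin. This implies (2.1). When $d=2$ and $\nu=1$, symmetry gives (1.1).

Finally, let $w_R(x)=\sum_{k\in\Lambda_R}\cos(k\cdot x)$, and predict $z(0)$ by $n^{-1}\sum w_R(x_j)y_j$. Averaged over the sites, the part of this predictor coming from $z$ is $\sum_{k\in\Lambda_R}Z(\{k\})$. Also, $(2\pi)^{-d}\int_{(-\pi,\pi)^d}w_R^2=|\Lambda_R|$. Therefore, by (2.2),

$$E\sigma_n^2\le(2\pi)^{-d}F(|\omega|>R)+\frac{\{K(0)+\theta_0\}|\Lambda_R|}{n}\le C\Big(R^{-2\nu}+\frac{R^{d_0}\log^4R}{n}\Big).$$

The choice $R^{2s-2\nu}=n/\log^4n$ completes the proof. □

In the planar case (1.1), the kernel predictor has mean square error of order $n^{-1/2}$ for every admissible design. If $r$ has three continuous derivatives on the observed region, this is asymptotically the kriging variance. If $r$ is only of class $C^s$ with $2<s<3$, kriging may attain $n^{-1/(s-1)}$ up to a logarithmic factor, and the efficiency of the kernel predictor then tends to zero.

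## Appendix

*Decay of $H$.* Let $\chi\in C_c^\infty$ equal one near the origin, and write $\hat H=\chi+(1-\chi)\hat H-\chi\kappa$. The first two terms are smooth with integrable derivatives of all orders, so their inverse transforms decrease rapidly. Decompose $\chi\kappa$ smoothly into pieces supported where $|\omega|\asymp2^{-l}$, $l\ge0$. The derivatives of order $j$ of the $l$-th piece are $O(2^{-l(\alpha-j)})$. Its inverse transform is therefore at most $C_J2^{-l(\alpha+d)}(1+2^{-l}|u|)^{-J}$. Summing over $l$ with $J>\alpha+d$ gives $|H(u)|\le C(1+|u|)^{-d-\alpha}$.

*Proof of (4.2).* The function $\phi(g*\psi_b)-(\phi g)*\psi_b$ has Fourier transform

$$(2\pi)^{-d}\int\hat\phi(\omega-\omega')\{\hat\psi(b\omega')-\hat\psi(b\omega)\}\hat g(d\omega').$$

The expression in braces has modulus at most $Cb|\omega-\omega'|$. Integrating over $\omega$ gives (4.2).

For $g=r$, choose $c>0$ such that $\hat\psi$ vanishes for $|\omega|<2c$, and write $r=r_0+r_1+r_2$. Here $\hat r_0=\chi\hat r$, while $\hat r_1$ and $\hat r_2$ are the restrictions of the finite measure $(1-\chi)(F-F_0)$ to $|\omega|<c/b$ and $|\omega|\ge c/b$. By (2.2), $\|r_2\|_A=O(b^{2\nu})$, so $r_2$ contributes $O(b^{2\nu+1})$ by (4.2).

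For small $b$, we have $(r_0+r_1)*\psi_b=0$. The function $r_0$ is smooth, so $\phi r_0\in C_c^\infty$ and $\|(\phi r_0)*\psi_b\|_A=O(b^J)$ for every $J$. Finally, $\|r_1\|_A$ is bounded, and

$$\|(\phi r_1)*\psi_b\|_A\le C\|r_1\|_A\int_{|\omega|\ge c/b}|\hat\phi|=O(b^J).$$

The left-hand side of (4.2) is therefore $O(b^{2\nu+1})$ when $g=r$.

## REFERENCES

Furrer, E. M. and Nychka, D. W. (2007). A framework to understand the asymptotic properties of Kriging and splines, *J. Korean Statist. Soc.*, **36**, 57–76.

Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences, arXiv:1807.02582.

Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces, *Ann. Statist.*, **50**, 1038–1065.

Kleiber, W. and Nychka, D. W. (2015). Equivalent kriging, *Spatial Statistics*, **12**, 31–49.

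Matheron, G. (1973). The intrinsic random functions and their applications, *Adv. in Appl. Probab.*, **5**, 439–468.

Nychka, D. (1995). Splines as local smoothers, *Ann. Statist.*, **23**, 1175–1197.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs, *Acta Math.*, **91**, 245–301.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method, *Ann. Statist.*, **12**, 898–916.

Stein, M. L. (1991). A kernel approximation to the kriging predictor of a spatial process, *Ann. Inst. Statist. Math.*, **43**, 61–75.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, New York.

Stein, M. L. (2002). The screening effect in kriging, *Ann. Statist.*, **30**, 298–323.

Stein, M. L. (2011). When does the screening effect hold?, *Ann. Statist.*, **39**, 2795–2819.

Stein, M. L. and Handcock, M. S. (1989). Some asymptotic properties of kriging when the covariance function is misspecified, *Math. Geol.*, **21**, 171–190.

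Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression, arXiv:2403.04248.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression, arXiv:1708.04753.
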